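\documentclass{amsart}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\set}[1]{\left\{#1\right\}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\allowdisplaybreaks[4]
\begin{document}

\title[Multivariate Order Statistics in Growing Dimension]{Asymptotic Normality and Independence of Multivariate Order Statistics in Growing Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Componentwise central and intermediate order statistics (os) are known to have normal weak limits when the dimension $d$ is fixed. We prove normality in variational distance, in growing dimension and without any smoothness of the copula. If all ranks are at distance at least $k$ from the ends of the sample and the correlation matrix stays nondegenerate, then the worst-case error has exact order $d^2/\sqrt k$ for $2\le d$ and $d\log^3(2d)\le k^{1/4}$. Up to a logarithmic factor, $k^{1/4}$ is the critical dimension. Below it we obtain a necessary and sufficient condition for mutual asymptotic independence of the os. The proof rests on a bound for the characteristic function of threshold counts, averaged over the thresholds.
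\end{abstract}

\maketitle

\section{Introduction}

Consider an iid sample $U^{(1)},\dots,U^{(n)}$ from a random vector (rv) $U=(U_1,\dots,U_d)$ whose distribution function (df) is a copula $C$. Write $U_{1:n,j}\le\dots\le U_{n:n,j}$ for the order statistics (os) of the $j$-th component. Given ranks $r_1,\dots,r_d\in\set{1,\dots,n}$, put
\[
p_j:=\frac{r_j}{n+1},\qquad s_j:=(np_j(1-p_j))^{1/2},\qquad Z_j:=\frac n{s_j}\left(U_{r_j:n,j}-p_j\right),
\]
and $Z:=(Z_1,\dots,Z_d)$. Set
\[
k_j:=\min(r_j,n+1-r_j),\qquad k:=\min_{j\le d}k_j,
\]
so that $k\to\infty$ covers every combination of central and intermediate os. Let $R=(R_{ij})$ be the correlation matrix of the indicators $1(U_j\le p_j)$, $j\le d$, and let $\lambda$ be its smallest eigenvalue.

In response to a question of Samorodnitsky, \citet{fw17} showed for $d=2$ that os of different types (extreme, intermediate, central) become independent in the limit, whatever the copula. For two intermediate os they assume $k_2/\sqrt{k_1}\to0$. Their statements concern the joint df. For a univariate sample much more is known: there are approximations that hold uniformly over all Borel sets, come with error bounds and allow the number of os to grow; see \citet{im72}, \citet{fr88} and \citet{reiss89}.

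Joint normal limits of componentwise central os go back to \citet{mood41} and \citet{sid60}; see also \citet{br88} and \citet[Section 7.1]{reiss89}. The intermediate case is treated by \citet{chy97} and \citet{fw16}, and \citet{bar01} studies all combinations of types for $d=2$. These results keep the dimension and the underlying distribution fixed. \citet{km07} let the dimension grow, but their concern is the marginal behavior of sample medians. We know of no earlier error bound in the variational distance
\[
\TV(P,Q):=\sup_A\abs{P(A)-Q(A)}
\]
that covers nonsmooth copulas, even for a fixed $d\ge3$. We use the notation $\TV$ for rv as well as for their distributions.

This paper shows that, with a universal constant $K$, for all $n$, $d$, all ranks and all copulas with $\lambda>0$,
\begin{equation}\label{eq:main}
\TV(Z,N(0,R))\le\frac K\lambda\left(\frac{d^2}{\sqrt k}+\frac{d^4\log^6(2d)}k\right).
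\end{equation}
When the bound is small, the probability of every event determined by the $d$ os is thus nearly fixed by a single value of each bivariate margin of $C$.

The first term dominates if $d\log^3(2d)\le k^{1/4}$, and its order is attained by a copula for which $R$ is the identity matrix. For the same copula the distance tends to one if $d/k^{1/4}\to\infty$. Hence $k^{1/4}$, which is of order $n^{1/4}$ for the componentwise median, is the critical dimension up to a factor $\log^{3/2}k$. We do not know whether this factor can be removed. From \eqref{eq:main} we deduce a characterization of mutual asymptotic independence. We also show that the approximation persists when extreme observations are conditioned on.

The lemma of \citet{fw17} expresses the conditional distribution of a bivariate os through sums of Bernoulli variables. We start from a similar reduction to the vector that counts, in each component, the observations below a threshold $x_j$. Reductions of this kind are classical; see \citet{sid60} and, for regression quantiles, \citet{por12}. What is then needed is a local limit theorem for the counts. Such theorems, and their versions in variational distance as in \citet{bx18}, require aperiodicity or smoothness. For a general copula this fails, because the counts may live on a sparse sublattice of $\mathbb Z^d$. Our main tool, Lemma \ref{lem:tool}, shows that uniformity of the margins alone removes the obstruction after averaging over the thresholds.

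\section{Characteristic Functions of Threshold Counts}

From now on $K$ and $c$ denote positive universal constants that may change from line to line; constants with a subscript are fixed. A quantity is called \emph{small} if it is below a suitable universal constant. We put
\[
\T:=[-\pi,\pi]^d,\qquad D:=d^2\log^3(2d),\qquad I(\Sigma):=\int_{\R^d}e^{-t^\top\Sigma t/2}\,dt=\frac{(2\pi)^{d/2}}{\sqrt{\det\Sigma}}.
\]
We will use Bernstein's inequality in the following form, which is contained in Lemma 2.1 of \citet{vdg95}.

\begin{theorem}[\citet{vdg95}]\label{theo:bernstein}
Let $(M_s)_{0\le s\le1}$ be a real square integrable martingale with $M_0=0$, jumps bounded in modulus by $b$, and predictable quadratic variation at most $v$. Then
\[
P(\abs{M_1}\ge x)\le2\exp\left(-\frac{x^2}{2(v+bx)}\right),\qquad x>0.
\]
\end{theorem}

For $x\in[0,1]^d$ let $\xi(x):=(1(U_j\le x_j))_{j\le d}$, and define $\xi'(x)$ in the same way from an independent copy $U'$ of $U$. For $\mu>0$ set
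\begin{equation}\label{eq:F}
F_x(t):=\exp\left(-\frac\mu2E\left(1-\cos t^\top(\xi(x)-\xi'(x))\right)\right).
\end{equation}
If $\phi$ is the characteristic function of $\xi(x)$, then the expectation equals $1-\abs{\phi(t)}^2$, and so $\abs\phi^\mu\le F_x$. The next result says that, on average over $x$, the integral of $F_x$ hardly exceeds that of its Gaussian peak at the origin. We write $\abs B$ for the Lebesgue measure of a set $B$.

\begin{lemma}\label{lem:tool}
Let $B=B_1\times\dots\times B_d\subset[0,1]^d$ be a closed box with lower corner $x^0$, and put $A:=\set{u:u_j\in B_j\text{ for some }j}$. Suppose that $P(U\in A)\le1/2$ and $\mu\abs{B_j}\ge N/2>0$ for all $j$. Define
\[
\nu(\cdot):=\frac\mu2P\left(\xi(x^0)-\xi'(x^0)\in\cdot\,,\ U\notin A,\ U'\notin A\right),\qquad\Sigma:=\int aa^\top\,\nu(da).
\]
Suppose that $\Sigma$ is invertible and that $a^\top\Sigma^{-1}a\le\ell$ for $a\in\set{-1,0,1}^d$. If $\ell d^2$ and $D/N$ are small, then
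\[
\frac1{\abs B}\int_B\int_\T F_x(t)\,dt\,dx\le I(\Sigma)\left(1+K\Bigl(\ell d^2+\frac{d^2}N+\frac{D^2}{N^2}\Bigr)\right).
\]
\end{lemma}

The averaging cannot be dropped. Take $d=3$ and $x=(1/2,1/2,1/2)$, and let $U$ be uniform on the union of the four subcubes on which the components of $\xi(x)$ have an even sum. Then $U$ follows a copula with pairwise independent components. But $F_x$ has period $(\pi,\pi,\pi)$, and its integral is asymptotically twice the Gaussian value as $\mu\to\infty$.

The proof needs two auxiliary results about the weights
\[
\gamma_b(t):=(1+bt^2)^{-1/2}e^{-12t^2},\qquad b\ge1,\ t\in\R.
\]
The first one will show that averaging over $x_j$ produces such a weight in $t_j$. The second one shows that these weights suppress all peaks except the central one.

\begin{lemma}\label{lem:walk}
There is a constant $c_1\in(0,1/4]$ with the following property. Let $W$ be a continuous time simple symmetric random walk with jump rate $\rho\ge N/4$, let $\abs t\le\pi$ and put $\chi:=\int_0^1e^{itW(s)}\,ds$. Then, for all integers $1\le q\le c_1N$,
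\[
P\left(\abs\chi>\gamma_{c_1N/q}(t)\right)\le4e^{-c_1q}.
\]
\end{lemma}

\begin{proof}
We may assume $W(0)=0$ and $t\ne0$. Put $\alpha:=\rho(1-\cos t)\ge2\rho t^2/\pi^2$. Since $\gamma_b(t)^{-2}\le1+Kbt^2$ for $\abs t\le\pi$ and $b\ge1$, it is enough to show for $1\le q\le\rho$ that
\begin{equation}\label{eq:chi}
\abs\chi^2\le(1+c\alpha/q)^{-1}\quad\text{with probability at least }1-4e^{-cq}.
\end{equation}

Suppose first that $\alpha\ge32q$. The process
\[
M_s:=e^{itW(s)}-1+\alpha\int_0^se^{itW(s')}\,ds'
\]
is a martingale whose jumps have modulus $(2\alpha/\rho)^{1/2}$. Its real and imaginary parts have predictable quadratic variation at most $2\alpha$. By Theorem \ref{theo:bernstein}, $\abs{M_1}\le(2\alpha q)^{1/2}$ with probability at least $1-4e^{-q/7}$. On this event $\alpha\abs\chi\le2+\abs{M_1}\le4(\alpha q)^{1/2}$, and therefore
\[
\abs\chi^2\le16q/\alpha\le(1+\alpha/(32q))^{-1}.
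\]

Now let $\alpha<32q$. Cut $[0,1]$ into $q$ equal intervals, and let $\chi_l$ be the average of $e^{itW}$ over the $l$-th one. The variables $V_l:=1-\abs{\chi_l}^2$ are iid and distributed as
\[
\int_0^1\int_0^1\left(1-\cos t(W'(s)-W'(s'))\right)ds\,ds',
\]
where $W'$ is a walk with rate $\rho':=\rho/q\ge1$. Hence
\begin{align*}
E(V_l)&=\int_0^1\int_0^1\left(1-e^{-\alpha\abs{s-s'}/q}\right)ds\,ds'\ge c\alpha/q,\\
E(V_l^2)&\le t^4(3\rho'^2+\rho')/4\le K(\alpha/q)^2.
\end{align*}
The Paley--Zygmund inequality gives $P(V_l\ge c\alpha/q)\ge c$. By Hoeffding's inequality, at least $cq$ of these events occur with probability at least $1-e^{-cq}$. As $\abs\chi^2\le1-q^{-1}\sum_lV_l$, we obtain \eqref{eq:chi}.
\end{proof}

\begin{lemma}\label{lem:peaks}
Let $\nu$ be a finite symmetric measure on $\set{-1,0,1}^d$ and put
\[
\Psi(t):=\int(1-\cos t^\top a)\,\nu(da),\qquad\Sigma:=\int aa^\top\,\nu(da).
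\]
Suppose that $\Sigma$ is invertible, that $a^\top\Sigma^{-1}a\le\ell$ on $\set{-1,0,1}^d$, and that $\ell d^2$ is small. Then, for $b\ge1$,
\[
\int_\T e^{-\Psi(t)}\prod_{j=1}^d\gamma_b(t_j)\,dt\le I(\Sigma)(1+K\ell d^2)\left(1+K\frac{d^2}b+K\frac{D^2}{b^2}e^{KD/b}\right).
\]
\end{lemma}

\begin{proof}
We begin with the central peak. Choose $c_2\in(0,1)$ such that $1-\cos x\ge2c_2x^2$ for $\abs x\le\pi+2$. Write $\rho:=t^\top\Sigma t$ and $\mathcal C:=\set{t\in\R^d:\Psi(t)\ge c_2\rho}$. We have $(t^\top a)^2\le\ell\rho$, and so $\Psi(t)\ge\rho/2-\ell\rho^2/24$. Thus $e^{-\Psi}\le e^{-\rho/2}(1+\ell\rho^2)$ where $\rho\le\ell^{-1/2}$. The integral of $e^{-\Psi}$ over the remaining part of $\mathcal C$ is at most
\[
\exp\left(-c_2\ell^{-1/2}/2\right)c_2^{-d/2}I(\Sigma)\le K\ell\,I(\Sigma),
\]
because $\ell d^2$ is small. Consequently
\begin{equation}\label{eq:central}
\int_{\mathcal C}e^{-\Psi(t)}\,dt\le I(\Sigma)(1+K\ell d^2)=:I'.
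\end{equation}

Next we write the weights as Gaussian mixtures. Let $v_j:=24+bY_j^2$ with independent standard normal $Y_j$, so that $\prod_j\gamma_b(t_j)=E\exp(-\sum_jv_jt_j^2/2)$. Fix $v$ and relabel the components so that $v_1\le\dots\le v_d$. Terms with an index larger than $d$ are to be omitted below. It suffices to bound the expectation of
\[
\Lambda(v):=\int_{[-\pi,\pi]\times\R^{d-1}}\exp\Bigl(-\Psi(t)-\sum_{j\ge2}v_jt_j^2/2\Bigr)\,dt.
\]
Let $Q$ be the probability measure on $[-\pi,\pi]\times\R^{d-1}$ whose density is proportional to this integrand. The function $e^{-\Psi}$ is the characteristic function of a compound Poisson rv $W\in\mathbb Z^d$. For real $\theta_j$, Fubini's theorem therefore yields
\[
\Lambda(v)\int e^{\sum_{j\ge2}\theta_jt_j}\,Q(dt)=2\pi\,E\Bigl(1(W_1=0)\prod_{j\ge2}\Bigl(\frac{2\pi}{v_j}\Bigr)^{1/2}e^{(\theta_j+iW_j)^2/(2v_j)}\Bigr).
\]
The case $\theta=0$ shows that $\Lambda(v)\prod_{j\ge2}v_j^{1/2}$ is nondecreasing in each $v_j$. With $v+\tau:=(v_j+\tau)_{j\le d}$, this gives
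\begin{equation}\label{eq:raise}
\Lambda(v)\le\Lambda(v+\tau)\prod_{j=1}^d(1+\tau/v_j)^{1/2},\qquad\tau>0.
\end{equation}
Taking moduli inside the expectation shows that the Laplace transform of $Q$ above is at most $\exp(\sum_{j\ge2}\theta_j^2/(2v_j))$. This is the argument used by \citet{ban93} for Gaussian measures on lattices. It implies
\begin{equation}\label{eq:subg}
Q\Bigl(\Bigl|\sum_{j\ge2}\theta_jt_j\Bigr|>x\Bigr)\le2\exp\left(-\frac{x^2}{2\sum_{j\ge2}\theta_j^2/v_j}\right).
\end{equation}

Put $\sigma(v):=\sum_{j\ge4}1/v_j$ and $L:=4\log(16d)$, and suppose first that $\sigma(v)\le1/L$. Define
\[
\psi(t):=\int a^\top\Sigma^{-1}a\;1\Bigl(\Bigl|\sum_{j\ge4}a_jt_j\Bigr|>1\Bigr)\,\nu(da).
\]
Let $\abs{t_1}\le\pi$, $\abs{t_2},\abs{t_3}\le1/2$ and $\psi(t)\le1/2$. Then the vectors $a$ with $\abs{t^\top a}>\pi+2$ contribute at most $\psi(t)\rho\le\rho/2$ to $\rho=\int(t^\top a)^2\,\nu(da)$, by the Cauchy--Schwarz inequality. Hence $t\in\mathcal C$. Since $\int a^\top\Sigma^{-1}a\,\nu(da)=d$, Markov's inequality and \eqref{eq:subg} give
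\[
1-Q(\mathcal C)\le4de^{-1/(2\sigma(v))}+4e^{-v_2/8}\le\tfrac14e^{-1/(4\sigma(v))}+4e^{-v_2/8}.
\]
The right-hand side is at most $1/2$, and it is also at most $K(\sum_{j\ge2}1/v_j)^2$. By \eqref{eq:central} we have $\Lambda(v)Q(\mathcal C)\le I'$. Therefore
\begin{equation}\label{eq:goodv}
\Lambda(v)\le I'\min\Bigl(2,\,1+K\Bigl(\sum_{j\ge2}1/v_j\Bigr)^2\Bigr)\qquad\text{if }\sigma(v)\le1/L.
\end{equation}

To take expectations we undo the relabeling. For $m_1\ge\dots\ge m_d\ge0$, summing over one index at a time shows that
\begin{equation}\label{eq:distinct}
\Bigl(\sum_{j\ge q}m_j\Bigr)^q\le\sum_{j_1,\dots,j_q\text{ distinct}}m_{j_1}\cdots m_{j_q},
\end{equation}
and the right-hand side is symmetric in the $m_j$. Let $v_0:=24+bY^2$ with $Y$ standard normal. The density of $\sqrt b\abs Y$ is at most $b^{-1/2}$, so $E(1/v_0)\le Kb^{-1/2}$. From \eqref{eq:goodv} and \eqref{eq:distinct} with $q=2$ we get
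\begin{equation}\label{eq:part1}
E\bigl(\Lambda(v)1(\sigma(v)\le1/L)\bigr)\le I'(1+Kd^2/b).
\end{equation}

Suppose now that $\sigma(v)>1/L$. Let $\tau$ be the first of the numbers $L,2L,4L,\dots$ for which $\sigma(v+\tau)\le1/L$; then $\tau\le2dL$. Put $m_j:=\tau/(v_j+\tau)$ and $\beta:=\tau/(2L)$. We have
\[
S:=\sum_{j\ge4}m_j\ge\beta.
\]
For $\tau=L$ this follows from the subadditivity of $x/(1+x)$. For $\tau>L$ it follows from $\sigma(v+\tau)\ge\sigma(v+\tau/2)/2>1/(2L)$. By \eqref{eq:raise} and \eqref{eq:goodv},
\[
\Lambda(v)\le2I'\,\beta^{-4}e^{-\beta}\,S^4\prod_{j=1}^d\omega_j,\qquad\omega_j:=(1+\tau/v_j)^{1/2}e^{m_j}.
\]
We bound the expectation of the right-hand side for each fixed $\tau$ and then sum over $\tau$.

Define $m_0$ and $\omega_0$ from $v_0$, and write $y:=\sqrt b\abs Y$. Both $m_0\omega_0$ and $\omega_0-1$ are at most $K\sqrt\tau/(1+y)$ if $y\le\sqrt\tau$, and at most $K\tau/y^2$ otherwise. Hence
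\[
d\,E(m_0\omega_0)+d\,E(\omega_0-1)\le Kd(\tau/b)^{1/2}\log(2\tau)\le K(\beta D/b)^{1/2}.
\]
Now \eqref{eq:distinct} with $q=4$ and independence yield
\begin{align*}
E\bigl(\Lambda(v)1(\sigma(v)>1/L)\bigr)&\le KI'\sum_{\beta\in\set{1/2,1,2,4,\dots}}\beta^{-4}\Bigl(\frac{\beta D}b\Bigr)^2\exp\left(-\beta+K(\beta D/b)^{1/2}\right)\\
&\le KI'\frac{D^2}{b^2}e^{KD/b}.
\end{align*}
Together with \eqref{eq:part1} this is the assertion.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tool}]
If $U\notin A$, then $\xi(x)=\xi(x^0)$ for all $x\in B$. We discard in \eqref{eq:F} the event that both $U$ and $U'$ lie in $A$. With $\Psi$ as in Lemma \ref{lem:peaks}, this gives $F_x(t)\le e^{-\Psi(t)}G_x(t)$, where
\[
G_x(t):=\exp\left(-\mu E\left(\bigl(1-\cos t^\top(\xi(x)-\xi'(x^0))\bigr)1(U\in A,\,U'\notin A)\right)\right).
\]
Take a Poisson process of pairs $(u,u')$ whose intensity is $\mu$ times the distribution of $(U,U')$ restricted to $A\times A^\complement$. Attach independent fair signs $\epsilon$ to its points and put
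\[
W_j(x_j):=\sum\epsilon\left(1(u_j\le x_j)-1(u'_j\le x^0_j)\right),\qquad x_j\in B_j,
\]
where the sum runs over all points. Then $G_x(t)=E\exp(i\sum_jt_jW_j(x_j))$. The $j$-th term depends on $x$ only through $x_j$, so
\[
\frac1{\abs B}\int_BG_x(t)\,dx=E\Bigl(\prod_{j=1}^d\chi_j\Bigr),\qquad\chi_j:=\frac1{\abs{B_j}}\int_{B_j}e^{it_jW_j(x_j)}\,dx_j.
\]
Because $U_j$ is uniform, $W_j(\cdot)-W_j(x_j^0)$ is a simple symmetric random walk. After rescaling $B_j$ to $[0,1]$, its jump rate is $\mu P(U'\notin A)\abs{B_j}\ge N/4$. Thus Lemma \ref{lem:walk} applies to each $\chi_j$.

The joint distribution of the walks depends on $C$, but we can bound it by the comonotone case. Let $\chi_j^*(s):=\inf\set{y\ge0:P(\abs{\chi_j}>y)\le s}$. Integrating the inequality $P(\abs{\chi_j}>y_j,\,j\le d)\le\min_jP(\abs{\chi_j}>y_j)$ over $y\in[0,\infty)^d$ gives
\[
E\Bigl(\prod_j\abs{\chi_j}\Bigr)\le\int_0^1\prod_j\chi_j^*(s)\,ds.
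\]
Let $q(s)$ be the least positive integer $q$ with $4e^{-c_1q}\le s$. If $q(s)\le c_1N$, then $\chi_j^*(s)\le\gamma_{c_1N/q(s)}(t_j)$. Otherwise we use $\chi_j^*(s)\le1\le K\gamma_1(t_j)$. The numbers $\pi_q:=\abs{\set{s\in(0,1):q(s)=q}}$ sum to one and satisfy $\pi_q\le Ke^{-c_1q}$. So, for $t\in\T$,
\[
\frac1{\abs B}\int_BG_x(t)\,dx\le\sum_{q\le c_1N}\pi_q\prod_j\gamma_{c_1N/q}(t_j)+K^de^{-cN}\prod_j\gamma_1(t_j).
\]
Multiply by $e^{-\Psi(t)}$, integrate over $\T$ and apply Lemma \ref{lem:peaks}. The result is at most $I(\Sigma)(1+K\ell d^2)$ times
\[
\sum_{q\ge1}\pi_q\left(1+K\frac{d^2q}N+K\frac{D^2q^2}{N^2}e^{KDq/N}\right)+Ke^{KD-cN}.
\]
Since $D/N$ is small, this is at most $1+Kd^2/N+KD^2/N^2$.
\end{proof}

\section{Normality and Independence of Multivariate OS}

We keep the notation of the introduction and let $\Pi$ be the product of the distributions of $Z_1,\dots,Z_d$. To describe extremes, we allow each $U^{(i)}$ to be accompanied by further components $V^{(i)}=(V^{(i)}_1,\dots,V^{(i)}_{d'})$, the pairs $(U^{(i)},V^{(i)})$ being iid from an arbitrary copula of dimension $d+d'$. Components such as $V_l=U_j$ or $V_l=1-U_j$ are permitted. Given $h_1,\dots,h_{d'}\in\set{1,\dots,n}$, let $\mathcal E$ be the set of all triples $(i,U^{(i)},V^{(i)})$ such that, for some $l$, $V_l^{(i)}$ is among the $h_l$ largest values in its component. Our main result is the following.

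\begin{theorem}\label{theo:main}
There are universal constants $K,c>0$ for which the following assertions hold.
\begin{itemize}[leftmargin=.8cm]
\item[(i)] For all $n$, $d$, all ranks and every copula with $\lambda>0$,
\[
\TV(Z,N(0,R))\le\frac K\lambda\left(\frac{d^2}{\sqrt k}+\frac{d^4\log^6(2d)}k\right).
\]
\item[(ii)] Let $d\ge2$ and $r_1=\dots=r_d=k\le(n+1)/2$. There is a copula for which $R$ is the identity matrix and
\[
\min\bigl(\TV(Z,N(0,R)),\,\TV(Z,\Pi)\bigr)\ge c\min\left(1,\frac{d^2}{\sqrt k}\right).
\]
For these copulas both distances tend to $1$ if $d^2/\sqrt k\to\infty$.
\item[(iii)] Let the dimension, the ranks and the copula depend on $n$ in any way such that $d^2\log^3(2d)/\sqrt k\to0$. Then
\[
\TV(Z,\Pi)\to0\iff\sum_{i\ne j}R_{ij}^2\to0.
\]
\item[(iv)] If $\lambda>0$, $h:=h_1+\dots+h_{d'}$, and $G\sim N(0,R)$ is independent of $\mathcal E$, then
\[
\TV\bigl((Z,\mathcal E),(G,\mathcal E)\bigr)\le\frac K\lambda\left(\frac{d(d+h)}{\sqrt k}+\frac{d^4\log^6(2d)}k\right).
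\]
\end{itemize}
\end{theorem}

The asymptotic independence in all five cases of \citet[Theorem 3.1]{fw17} follows, now in variational distance. Four of them are contained in (iv) with $d=d'=1$. The remaining case, a central and an intermediate os, follows from (iii), since $\abs{R_{ij}}\le2(k_i/k_j)^{1/2}$ for every copula.

In (iv) the condition $h/\sqrt k\to0$ cannot be weakened. Take $d=d'=1$ and $V=1-((U-p_1)\bmod1)$. Then $U_{r_1:n,1}$ is one of the observations in $\mathcal E$ whenever the number of observations below $p_1$ lies in $[r_1-h,r_1)$. The probability of this event stays away from zero if $h/\sqrt k$ does.

The power of $\lambda$ in (i) cannot be lowered either. Consider two medians with $n$ odd. Let $U_2=1-U_1$ if $\abs{U_1-1/2}\le\lambda/4$, and $U_2=U_1$ otherwise. Then $R_{12}=1-\lambda$, and the medians coincide whenever they fall outside this interval. For $\lambda=k^{-1/2}$ the probability of that does not tend to zero.

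The proofs of (iii) and (iv) use Theorem 1.1 of \citet{dmr18}. It states that for positive definite matrices $R,R'$, with $\norm\cdot_F$ the Frobenius norm,
\begin{equation}\label{eq:dmr}
\frac1{100}\le\frac{\TV(N(0,R),N(0,R'))}{\min\left(1,\norm{R^{-1/2}(R'-R)R^{-1/2}}_F\right)}\le\frac32,\qquad R\ne R'.
\end{equation}

\begin{proof}[Proof of (i)]
With (iv) in mind we prove more. Replace $h\ge0$ of the $n$ observations by arbitrary fixed points of $[0,1]^d$, and put
\[
\varepsilon:=\frac{d(d+h)}{\lambda\sqrt k},\qquad N:=\frac{\sqrt{\lambda k}}2,\qquad m:=n-d-h.
\]
We claim that the standardized os of this sample satisfy
\begin{equation}\label{eq:robust}
\TV(Z,N(0,R))\le K\left(\varepsilon+D^2/N^2\right).
\end{equation}
Assertion (i) is the case $h=0$. We may assume that $\varepsilon$ and $D/N$ are small.

Let $\Gamma:=(s_is_jR_{ij})=n\Cov\xi(p)$, and write $\norm w^2:=\bar w^\top\Gamma w$ for $w\in\mathbb C^d$ and $\norm y_*^2:=y^\top\Gamma^{-1}y$ for $y\in\R^d$. Since $s_j^2\ge k/4$, all eigenvalues of $\Gamma$ are at least $N^2$. Using also $\lambda\le1$ and $k\le n$, we have
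\begin{equation}\label{eq:ell}
\sup_{a\in[-1,1]^d}\norm a_*^2\le\ell:=\frac d{N^2},\qquad(d+h)\sqrt\ell\le\frac{2\varepsilon}{\sqrt d},\qquad1-\frac mn\le\frac\varepsilon d.
\end{equation}
To $x\in\R^d$ we associate $y:=n(x-p)$ and $z:=(y_j/s_j)_{j\le d}$. We have to compare $X:=(U_{r_j:n,j})_{j\le d}$ with the density
\[
g(x):=n^d(2\pi)^{-d}I(\Gamma)\exp\left(-\norm y_*^2/2\right).
\]

\emph{Step 1: Reduction to counts.}
Choose distinct indices $i_1,\dots,i_d$ of random observations. The rv $x:=(U_j^{(i_j)})_{j\le d}$ is uniform on $[0,1]^d$ and independent of the other $m$ random observations. Let $S_j(x)$ be the number of these $m$ observations whose $j$-th component is at most $x_j$, and let $\eta_j$ be the corresponding number among the remaining $d+h$ points. Almost surely, $X=x$ holds if and only if $S(x)+\eta=r$. Different choices of the indices give almost surely disjoint events, and there are at least $m^d$ choices. Hence the distribution of $X$ dominates the measure with density
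\[
f(x):=m^d\min_{\eta\in\set{0,\dots,d+h}^d}P(S(x)=r-\eta),\qquad x\in[0,1]^d,
\]
where, for fixed $x$, $S(x)$ is a sum of $m$ independent copies of $\xi(x)$. With $f:=0$ outside the unit cube,
\begin{equation}\label{eq:tvf}
\TV(Z,N(0,R))\le\int(1-f/g)_+\,g\,dx.
\end{equation}

\emph{Step 2: Decomposition into boxes.}
We use the layering of the normal density due to \citet{wil00}:
\[
e^{-x^2/2}=\int_0^11\left(-\sqrt{-2\log(1-s)}\le x\le\sqrt{-2\log s}\right)ds,\qquad x\in\R.
\]
Each of these intervals is longer than $1$ and can be cut into pieces with lengths in $[1,2]$. So $N(0,1)$ is a mixture of uniform distributions on such pieces. Now $N(0,\Gamma)$ has the product of $d$ distributions $N(0,N^2)$ as a convolution factor. Therefore $g$ is the density of a uniform point in a random box $B$ whose side lengths lie in $[N/n,2N/n]$. Put
\[
u:=1+\frac1d\sup_{x\in B}\left(\norm y_*^2+\abs z^2\right),\qquad\delta:=u^{3/2}\varepsilon,
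\]
where $\abs z$ is the Euclidean norm. Within a box, $\norm y_*$ and $\abs z$ vary by at most $2\sqrt d$. Under $g$ both have fourth moment at most $3d^2$. Thus $E(\delta)\le K\varepsilon$, and by \eqref{eq:tvf} it is enough to prove for each box that
\begin{equation}\label{eq:box}
\frac1{\abs B}\int_B(1-f/g)_+\,dx\le K\left(\delta+D^2/N^2\right).
\end{equation}

Fix $B$; we may assume that $\delta$ is small. Then $z_j^2\le ud\le k/4\le s_j^2$ on $B$, so $\abs{x_j-p_j}\le p_j(1-p_j)$ and $B\subset[0,1]^d$. The $(i,j)$ entries of $\Cov\xi(x)$ and $\Cov\xi(p)$ differ by at most $\abs{x_i-p_i}+\abs{x_j-p_j}$. After multiplication by $n/(s_is_j)$ this is at most $2(\abs{z_i}+\abs{z_j})/\sqrt k$, and the matrix of these bounds has Frobenius norm at most $4d(u/k)^{1/2}$. With \eqref{eq:ell} we obtain, in operator norm,
\begin{equation}\label{eq:cov}
\norm{\Gamma^{-1/2}\bigl(m\Cov\xi(x)-\Gamma\bigr)\Gamma^{-1/2}}_{\mathrm{op}}\le K\sqrt u\,\varepsilon/d,\qquad x\in B.
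\end{equation}

\emph{Step 3: The central peak.}
Fix $x\in B$ and $\eta\in\set{0,\dots,d+h}^d$. We apply Fourier inversion with the usual exponential tilt. Put
\[
\theta:=-\Gamma^{-1}y,\qquad w:=\theta+it,\qquad M(w):=E\exp\left(w^\top(\xi(x)-x)\right).
\]
We have $r-\eta-mx=\zeta-y$ with $\zeta:=p-\eta+(d+h)x$, and hence
\begin{equation}\label{eq:inv}
P(S(x)=r-\eta)=\frac{g(x)}{n^dI(\Gamma)}\int_\T J(t)\,dt,\qquad J(t):=M(w)^me^{w^\top(y-\zeta)+\norm y_*^2/2}.
\end{equation}
Let $\rho(t):=\delta(1+\norm t^2/d)^{3/2}$ and $\mathcal N:=\set{t\in\R^d:\rho(t)\le1/4}$. We have $\norm w^2\le ud(1+\norm t^2/d)$, while \eqref{eq:ell} gives $\sqrt\ell\le2\varepsilon d^{-3/2}$ and $\norm\zeta_*\le4\varepsilon/\sqrt d$. It follows that
\begin{equation}\label{eq:errors}
\frac{\sqrt u\,\varepsilon}d\norm w^2+\sqrt\ell\norm w^3+\norm\zeta_*\norm w\le7\rho(t).
\end{equation}
On $\mathcal N$ we also have $\abs{w^\top a}\le\sqrt\ell\norm w\le1/2$ for all $a\in[-1,1]^d$. In particular $\mathcal N\subset\T$. By \eqref{eq:cov}, $mE\abs{w^\top(\xi(x)-x)}^2\le2\norm w^2$. Taylor's formula therefore gives, on $\mathcal N$,
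\[
\abs{m\log M(w)-\tfrac m2w^\top\Cov(\xi(x))\,w}\le K\sqrt\ell\norm w^3.
\]
Combine this with \eqref{eq:cov}, \eqref{eq:errors} and the identity
\[
\tfrac12w^\top\Gamma w+w^\top y+\tfrac12\norm y_*^2=-\tfrac12\norm t^2.
\]
The result is
\[
\abs{J(t)-e^{-\norm t^2/2}}\le K\rho(t)e^{-\norm t^2/2},\qquad t\in\mathcal N.
\]
Moreover $\int_{\R^d}\rho(t)e^{-\norm t^2/2}\,dt\le K\delta I(\Gamma)$, and $4\rho>1$ outside $\mathcal N$. So, for a universal $K_1$,
\begin{equation}\label{eq:near}
\re\int_{\mathcal N}J(t)\,dt\ge(1-K_1\delta)I(\Gamma),\qquad J(0)\le1+K_1\delta.
\end{equation}

\emph{Step 4: The rest of the torus.}
We have $\abs{J(t)}=J(0)\abs{\phi_\theta(t)}^m$, where $\phi_\theta$ is the characteristic function of the distribution of $\xi(x)$ tilted by $\theta$. The variable $\theta^\top\xi(x)$ oscillates by at most $\norm\theta\sqrt\ell\le2\delta/d$. So the tilted distribution has density at least $e^{-2\delta/d}$ with respect to the original one, and
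\[
1-\abs{\phi_\theta(t)}^2\ge e^{-4\delta/d}E\left(1-\cos t^\top(\xi(x)-\xi'(x))\right).
\]
Thus $\abs{\phi_\theta}^m\le F_x$, with $\mu:=me^{-4\delta/d}$ in \eqref{eq:F}. Define
\[
\Theta(x):=\frac{1+K_1\delta}{I(\Gamma)}\int_\T F_x(t)\,dt,
\]
which does not depend on $\eta$. Then $\int_\T\abs J\le\Theta(x)I(\Gamma)$, and \eqref{eq:near} implies $\Theta(x)\ge1-K_1\delta$. Furthermore
\[
\re\int_\T J\ge2\re\int_{\mathcal N}J-\int_\T\abs J\ge(2-2K_1\delta-\Theta(x))I(\Gamma).
\]
Since $(m/n)^d\ge1-\varepsilon$, we conclude from \eqref{eq:inv} that
\begin{equation}\label{eq:point}
(1-f(x)/g(x))_+\le\varepsilon+2K_1\delta+\Theta(x)-1,\qquad x\in B,
\end{equation}
the right-hand side being nonnegative.

It remains to apply Lemma \ref{lem:tool}. Since $\mu\ge n/2$, we have $\mu\abs{B_j}\ge N/2$, and $P(U\in A)\le2dN/n\le\varepsilon$. The matrix in that lemma is $\Sigma=\mu\Cov\xi(x^0)-\Delta$, where $\Delta$ is positive semidefinite with
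\[
\tr(\Gamma^{-1}\Delta)\le\mu P(U\in A)\,\ell\le2d^2/N\le4\varepsilon.
\]
By \eqref{eq:cov}, the trace norm of $\Gamma^{-1/2}(\Sigma-\Gamma)\Gamma^{-1/2}$ is therefore at most $K\delta$. Hence $I(\Sigma)\le(1+K\delta)I(\Gamma)$ and $a^\top\Sigma^{-1}a\le2\ell$ on $\set{-1,0,1}^d$. As $\ell d^2\le4\varepsilon^2$, Lemma \ref{lem:tool} gives
\[
\frac1{\abs B}\int_B\Theta(x)\,dx\le1+K\left(\delta+D^2/N^2\right).
\]
Together with \eqref{eq:point} this proves \eqref{eq:box}, and with it \eqref{eq:robust}.
\end{proof}

\begin{proof}[Proof of (ii)]
Put $p:=k/(n+1)$. Let $T,\xi_1,\dots,\xi_d$ be independent, with $T$ uniform on $(0,1)$ and each $\xi_j$ Bernoulli with parameter $p$. Define
\[
U_j:=\xi_j\,pT+(1-\xi_j)\bigl(p+(1-p)T\bigr).
\]
Then $U$ follows a copula and $1(U_j\le p)=\xi_j$, so $R$ is the identity matrix.

Number the observations so that $T^{(1)}<\dots<T^{(n)}$; the $\xi_j^{(i)}$ remain iid. Let $S_j:=\sum_i\xi_j^{(i)}$. If $S_j<k$, let $I_j$ be the position of the $(k-S_j)$-th zero in $\xi_j^{(1)},\dots,\xi_j^{(n)}$, so that
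\[
U_{k:n,j}=p+(1-p)T^{(I_j)}.
\]
Otherwise put $I_j:=\infty$. The variables $I_1,\dots,I_d$ are iid.

A variable with a log-concave density exceeds its mean with probability at least $1/e$ \citep[Lemma 5.4]{lv07}. Hence $P(I_j<\infty)=P(U_{k:n,j}>p)\ge1/e$. Given $S_j$, the zeros are placed uniformly at random, so
\[
E\bigl(I_j1(I_j<\infty)\bigr)=E\left(\frac{(k-S_j)_+(n+1)}{n+1-S_j}\right)\le2E\bigl((k-S_j)_+\bigr)\le3\sqrt k.
\]
With $M:=\lfloor30\sqrt k\rfloor$ we get $P(I_j\le M)\ge1/e-1/10>1/4$.

Let $L$ be the number of $j$ with $I_j\le M$. Given which $I_j$ these are, they are iid on $\set{1,\dots,M}$. By Maclaurin's inequality, the probability that they are distinct is largest for the uniform distribution, and so it is at most $\exp(-L(L-1)/(2M))$. The event $\set{L\ge\max(2,d/8)}$ has probability at least $c$ for every $d\ge2$, and its probability tends to one as $d\to\infty$. Therefore
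\[
P(Z_i=Z_j\text{ for some }i\ne j)\ge c\min\left(1,d^2/\sqrt k\right),
\]
and this probability tends to one if $d^2/\sqrt k\to\infty$. Ties have probability zero under both $N(0,R)$ and $\Pi$.
\end{proof}

The singularity of this copula is inessential. Replace $T$ in the $j$-th component by $(T+\kappa T_j)\bmod1$, with independent uniform $T_j$. This gives a copula with a bounded density and the same $R$. The variational distance is lower semicontinuous under weak convergence, so the lower bounds persist, up to an arbitrarily small loss, as $\kappa\downarrow0$.

\begin{proof}[Proof of (iii)]
Put $\varrho^2:=\sum_{i\ne j}R_{ij}^2$. The measure $\Pi$ is the distribution of $Z$ under the independence copula, to which (i) applies. If $\varrho\le1/2$, then $\lambda\ge1/2$, and (i) and \eqref{eq:dmr} give
\begin{equation}\label{eq:two}
\varrho/100-o(1)\le\TV(Z,\Pi)\le3\varrho/2+o(1).
\end{equation}
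This proves sufficiency.

For necessity, suppose that $\varrho\ge\kappa\in(0,1/2]$ along a subsequence. Passing to a further subsequence, we are in one of two cases. In the first, $R_{ij}\to a\ne0$ for suitable $i\ne j$ depending on $n$. The event $\set{Z_j\le0}$ says that at least $r_j$ observations have $j$-th component at most $p_j$. So the Lindeberg central limit theorem gives $P(Z_i\le0)\to1/2$, $P(Z_j\le0)\to1/2$ and
\[
P(Z_i\le0,\,Z_j\le0)\to\frac14+\frac{\arcsin a}{2\pi}\ne\frac14.
\]

In the second case $\max_{i\ne j}\abs{R_{ij}}\to0$. Delete components one at a time, always choosing one that contributes least to the current value of $\varrho^2$. When $q\ge3$ components are left, a deletion multiplies $\varrho^2$ by at least $1-2/q\ge1/3$. When two are left, $\varrho^2=o(1)$. So some subvector has $\varrho^2\in[\kappa^2/3,\kappa^2]$. By \eqref{eq:two}, applied to this subvector, $\TV(Z,\Pi)$ does not tend to zero.
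\end{proof}

\begin{proof}[Proof of (iv)]
We first record how a change of margins affects the error. Let $T(z)=(T_j(z_j))_{j\le d}$ with nondecreasing, locally absolutely continuous $T_j:\R\to\R$. For every rv $Y$ in $\R^d$ and $G\sim N(0,R)$,
\begin{equation}\label{eq:transform}
\TV(Y,G)\le\TV(T(Y),G)+2\sqrt d\,\kappa+\sum_{j=1}^dE\bigl((1-T_j'(G_j))_+\bigr),
\end{equation}
where $\kappa^2:=E\abs{T(G)-G}^2/\lambda$.

To see this, let $\varphi$ be the density of $G$ and let $A$ be a Borel set. Remove from $A$ all $z$ for which some $z_j$ lies in a nondegenerate interval on which $T_j$ is constant, and call the rest $A'$. Then $T$ is injective on $A'$ and $T^{-1}(T(A'))=A'$, so
\[
P(Y\in A)\ge P(T(Y)\in T(A'))\ge\int_A\varphi(T(z))\prod_jT_j'(z_j)\,dz-\TV(T(Y),G).
\]
With $\zeta:=T(z)-z$ we have
\[
\frac{\varphi(T(z))}{\varphi(z)}\prod_jT_j'(z_j)\ge1-\abs{z^\top R^{-1}\zeta}-\tfrac12\zeta^\top R^{-1}\zeta-\sum_j(1-T_j'(z_j))_+.
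\]
The two terms containing $\zeta$ have total $\varphi$-integral at most $\sqrt d\,\kappa+\kappa^2/2$. This proves \eqref{eq:transform} for $\kappa\le1$, and it is trivial otherwise.

Now let $\tau_l$ be the $h_l$-th largest value in the $l$-th component of the $V^{(i)}$. These thresholds are functions of $\mathcal E$. Given $\mathcal E$, at most $h$ observations are fixed. The others are iid and distributed as $(U,V)$ conditioned on $\set{V_l<\tau_l,\,l\le d'}$. Let $1-\beta$ be the probability of this event for the given thresholds. Then $\beta\le\sum_l(1-\tau_l)$, so $E(n\beta)\le h$. It is therefore enough to show that, conditionally on $\mathcal E$,
\begin{equation}\label{eq:cond}
\TV(Z,G)\le K\left(\varepsilon+\frac{D^2}{N^2}+\frac{dn\beta}{\lambda\sqrt k}\right),
\end{equation}
with $\varepsilon$ and $N$ as in \eqref{eq:robust}. We may assume that the last term is small.

The conditioning changes the distribution of $U$ by at most $\beta$ in variational distance. Its new marginal df $H_j$ are absolutely continuous and satisfy
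\[
\abs{H_j(x)-x}\le\beta,\quad0\le x\le1,\qquad\int_0^1(1-H_j'(x))_+\,dx\le\beta.
\]
The bivariate margins of its new copula thus differ from those of $C$ by at most $3\beta$. The corresponding correlation matrix $R'$ satisfies
\[
\norm{R'-R}_F\le12dn\beta/k\le\lambda/2.
\]

Extend $H_j$ by the identity outside $[0,1]$ and put
\[
T_j(z):=\frac n{s_j}\bigl(H_j(p_j+s_jz/n)-p_j\bigr).
\]
Then $T(Z)$ is the standardized os of a sample consisting of at most $h$ fixed points and of iid observations from the new copula. By \eqref{eq:robust} and \eqref{eq:dmr},
\[
\TV(T(Z),G)\le K\left(\varepsilon+D^2/N^2+dn\beta/(\lambda k)\right).
\]
Finally, $\abs{T_j(z)-z}$ and $\int(1-T_j'(z))_+\,dz$ are both at most $n\beta/s_j\le2n\beta/\sqrt k$, and the density of $G_j$ is at most one. So \eqref{eq:transform} implies \eqref{eq:cond}.
\end{proof}

Independence in variational distance is unaffected by the quantile transformation, so Theorem \ref{theo:main}(iii) holds for all continuous margins. Normality on the original scale needs regular margins, but still no regularity of the copula.

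\begin{corollary}
Let the sample come from a distribution with copula $C$, $\lambda>0$, and marginal df $H_j$ with densities $f_j$. Put $q_j:=H_j^{-1}(p_j)$ and suppose that $f_j(q_j)>0$ and
\[
\abs{f_j(x)-f_j(q_j)}\le Mf_j(q_j)^2\abs{x-q_j},\qquad x\in\R,\ j\le d.
\]
Let $X_j$ be the $r_j$-th os of the $j$-th component and $Y_j:=nf_j(q_j)(X_j-q_j)/s_j$. Then
\[
\TV(Y,N(0,R))\le\frac K\lambda\left(\frac{d^2}{\sqrt k}+\frac{d^4\log^6(2d)}k\right)+\frac{KMd}{\sqrt{\lambda n}}.
\]
\end{corollary}

\begin{proof}
Put $T_j(z):=(n/s_j)\bigl(H_j(q_j+s_jz/(nf_j(q_j)))-p_j\bigr)$. Then $T(Y)$ is distributed as $Z$. Moreover $T_j(0)=0$ and $\abs{T_j'(z)-1}\le M\abs z/\sqrt n$, so $\abs{T_j(z)-z}\le Mz^2/\sqrt n$. Apply \eqref{eq:transform} and Theorem \ref{theo:main}(i).
\end{proof}

\end{document}
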